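# Clique Bounds for Non-Interactive Differential Privacy: Sharp Optimality and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**—Inan, Gursoy and Saygin answer a batch of range queries under ε-differential privacy with Laplace noise of magnitude at most $2\omega/\varepsilon$, where $\omega$ is the clique number of the query overlap graph. We ask how far an arbitrary mechanism can improve on this, in mean absolute error per query and for databases of unrestricted size. For every $\eta>0$ and all sufficiently large $\omega/\varepsilon$, we construct $2^{O_\eta(\omega)}$ COUNT queries on two attributes for which every ε-differentially private mechanism has error at least $(1-\eta)2\omega/\varepsilon$. The clique bound is therefore worst-case optimal, leading constant included. We then limit the number of queries to $m$. For a fixed number $d\ge2$ of attributes and $\varepsilon\le1$, the worst-case optimal error is $\varepsilon^{-1}\min\{\omega,\sqrt{\omega\log m},(\log m)^{d/2}\}$. This holds up to constant factors when $\omega\le(\log m)^{d-1}$, and up to a factor polylogarithmic in $\omega$ otherwise.

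**Index Terms**—Differential privacy, range queries, clique number, lower bounds, Laplace mechanism.

## 1 Introduction

A database that publishes counts under ε-differential privacy (ε-DP) has to perturb them. The usual method adds Laplace noise proportional to the $L_1$ sensitivity of the query set [2], a quantity that is NP-hard to compute [3]. For range queries, Inan, Gursoy and Saygin [1] bound it through a graph $G$ whose edges join overlapping queries. If the maximum clique size of $G$ is $\omega$, the sensitivity is at most $2\omega$, so noise of magnitude $2\omega/\varepsilon$ suffices. They refine this bound using unions of two maximal cliques, and they show that $G$ does not determine the exact sensitivity.

Suppose that an analyst, Bob, finds this noise too large. A better estimate of the sensitivity is only one of his options. He could correlate the noise, reconstruct his answers from other queries, or use a mechanism that adapts to the data. With one attribute, reconstruction always reduces the dependence on $\omega$ to a polylogarithm. Rectangles also overlap in very restricted ways, so Bob might hope for a similar gain with two attributes.

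We show that in general he cannot save even one percent. We also determine how large $\omega$ must be, relative to the number of queries, before a large saving is guaranteed.

### 1.1 Overview and contributions

Let $E_d(\omega,m)$ be the optimal mean absolute error for the hardest set of at most $m$ COUNT range queries on $d$ attributes with clique number at most $\omega$. The bound of [1] gives $E_d(\omega,m)\le2\omega/\varepsilon$. Our results are as follows.

- **The clique bound is optimal with leading constant one** (Th. 3). For each $\eta>0$ there is a $C$ such that $E_2(\omega,m)\ge(1-\eta)2\omega/\varepsilon$ whenever $\omega/\varepsilon\ge C$ and $m\ge\omega C^{\omega}$. The bound $\omega/\varepsilon$ of [1] for unbounded DP is optimal in the same sense (Cor. 1).

- **The error passes through three regimes** (Th. 7). For fixed $d\ge2$, $\varepsilon\le1$ and $L=\ln m$:

| Clique number | $\varepsilon\cdot E_d(\omega,m)$ |
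|---|---|
| $\omega\le L$ | $\Theta(\omega)$ |
| $L\le\omega\le L^{d-1}$ | $\Theta(\sqrt{\omega L})$ |
| $\omega\ge L^{d-1}$ | $\Omega(L^{d/2})$ and $O(L^{d/2}\ln^{(d+1)/2}(2\omega))$ |

- **The threshold is $d\log m$, even when $d$ grows** (Cor. 2). Let $d\ge2$, $\varepsilon\le1$, $m\ge\omega^2$ and $\omega\to\infty$. The ratio of $E_d(\omega,m)$ to $2\omega/\varepsilon$ tends to 1 if $\omega=o(d\log m)$, and to 0 if $\omega/(d\log m)\to\infty$.

The first result is the main one. We arrange rectangles so that a typical vector of Laplace noise, after rounding, is exactly the change in the answers caused by replacing some records. Each replacement accounts, on average, for almost $2\omega$ units of this change. The Brunn–Minkowski inequality turns this property into a lower bound without losing a constant factor.

Sec. 2 fixes the model. Sec. 3 proves the sharp lower bound, and Sec. 4 gives lower bounds for larger cliques. Sec. 5 presents the upper bounds and the limitations of our results. Sec. 6 discusses related work and Sec. 7 concludes.

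## 2 Preliminaries

### 2.1 Range queries and cliques

A record is a point of $\mathbb R^d$, and a database $D$ is a finite multiset of records. A query is a nonempty box, that is, a product of $d$ intervals. Its answer is the number of records in the box. For a nonempty query set $Q$, we write $Q(D)$ for the vector of answers. All our constructions can be rescaled to the normalized domain of [1].

The graph $G$ has vertex set $Q$ and joins two queries if their boxes meet. Pairwise intersecting boxes have a common point. Hence the maximum clique size $MCS(G)$ is the largest number of queries that contain one record [1, Ths. 4 and 5].

### 2.2 Differential privacy and error

**Definition 1 (ε-DP [2]).** A mechanism $\mathcal A$ is ε-DP if $\Pr[\mathcal A(D)\in\mathcal E]\le e^\varepsilon\Pr[\mathcal A(D')\in\mathcal E]$ for every event $\mathcal E$ whenever $D'$ arises from $D$ by replacing one record.

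Replacing $k$ records then changes probabilities by a factor of at most $e^{\varepsilon k}$. This is *group privacy*. In *unbounded* DP, neighboring databases differ by the insertion or deletion of one record.

**Definition 2 (Optimal error).** For a query set $Q$, let
$$\operatorname{err}(Q)=\inf_{\mathcal A}\ \sup_D\ \frac1{|Q|}\,\mathbb E\|\mathcal A(D)-Q(D)\|_1,$$
where $\mathcal A$ ranges over all ε-DP mechanisms. Let $E_d(\omega,m)$ be the supremum of $\operatorname{err}(Q)$ over query sets on $d$ attributes with $|Q|\le m$ and $MCS(G)\le\omega$.

The mechanism may depend on all of $Q$ and need not be efficient. Laplace noise of magnitude $\lambda$ has error exactly $\lambda$.

### 2.3 Two classical tools

The *Brunn–Minkowski inequality* [4] states that nonempty compact sets $X,Y\subset\mathbb R^m$ satisfy
$$\operatorname{vol}(X+Y)^{1/m}\ge\operatorname{vol}(X)^{1/m}+\operatorname{vol}(Y)^{1/m}.$$

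The *line sums* of a matrix are its row sums and column sums. *Kőnig's theorem* states that a square nonnegative integer matrix with all line sums equal to $T$ is a sum of $T$ permutation matrices.

## 3 Optimality of the Clique Bound

### 3.1 Bounding the error with reachable vectors

**Definition 3 (Reachable vector).** An integer vector $\Delta$ is *$k$-reachable* if $\Delta=Q(D^+)-Q(D^-)$ for two databases $D^+,D^-$ with $k$ records each.

The following theorem is a variant of the volume argument of Hardt and Talwar [5]. It expands level sets instead of packing balls, which preserves the constant.

**Theorem 1.** Let $|Q|=m$, and let $S\subset\mathbb R^m$ be compact with volume $v^m$, where $v>0$. Suppose that every integer vector within $L_\infty$ distance 1 of $S$ is $k$-reachable. Then for every ε-DP mechanism $\mathcal A$ and every $r>0$,
$$\inf_D\Pr\big[\|\mathcal A(D)-Q(D)\|_1\le rm\big]\le e^{\varepsilon k}\Big(1+\frac v{2e(r+1)}\Big)^{-m}.$$

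*Proof:* Let $p$ be the infimum and put $\Gamma=(1+v/(2e(r+1)))^m$. Let $S'$ be the set of integer vectors within $L_\infty$ distance 1 of $S$. Let $\tilde{\mathcal A}$ round each output of $\mathcal A$ to a nearest integer, which adds at most $m/2$ to the $L_1$ error.

For $o\in\mathbb Z^m$, define
$$Y_o=\{y\in\mathbb Z^m:\|y-o\|_1\le(r+\tfrac12)m\}.$$
The unit cubes centered at these points lie in an $L_1$ ball of radius $(r+1)m$. Hence $|Y_o|\le(2(r+1)m)^m/m!\le(2e(r+1))^m$.

For a finite nonempty $F\subset\mathbb Z^m$, we have $F+[0,1]^m+S\subseteq F+S'+[0,1]^m$. Brunn–Minkowski gives $|F+S'|^{1/m}\ge|F|^{1/m}+v$, and therefore
$$|F+S'|\ge\Gamma|F|\qquad\text{for all }F\subseteq Y_o.\tag{1}$$

For each $\Delta\in S'$, fix databases $D^+_\Delta,D^-_\Delta$ as in Def. 3. Let $X$ be the finite set of all records that they use. Identify databases over $X$ with their histograms. For an integer $B>2k$, put $I=\{k,\dots,B-k\}^X$ and $O=\{0,\dots,B\}^X$. Define
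$$f_o(y)=\sum_{D\in I:\,Q(D)=y}\Pr[\tilde{\mathcal A}(D)=o],$$
and define $g_o(y)$ in the same way with $O$ in place of $I$.

Removing $D^-_\Delta$ and inserting $D^+_\Delta$ maps $I$ injectively into $O$. This replaces at most $k$ records and adds $\Delta$ to the answers. By group privacy,
$$g_o(y+\Delta)\ge e^{-\varepsilon k}f_o(y)\qquad(\Delta\in S').\tag{2}$$

For $t>0$, let $F_t=\{y\in Y_o:f_o(y)>t\}$. By Eq. 2, $g_o>e^{-\varepsilon k}t$ on $F_t+S'$. Integrating over level sets and using Eq. 1,
$$\sum_yg_o(y)\ge e^{-\varepsilon k}\int_0^\infty|F_t+S'|\,dt\ge e^{-\varepsilon k}\,\Gamma\sum_{y\in Y_o}f_o(y).$$
Summing over $o$ gives $|O|\ge e^{-\varepsilon k}\Gamma p|I|$. The claim follows because $|I|/|O|\to1$ as $B\to\infty$. □

### 3.2 Rectangles with independently adjustable counts

Fix integers $b\ge2$ and $h\ge1$. Write a point $(x,y)$ of the grid $\{0,\dots,b^h-1\}^2$ in base $b$ as
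$$x=\sum_{i=1}^hx_ib^{h-i},\qquad y=\sum_{i=1}^hy_ib^{i-1}.$$
The leading digits are thus $x_1$ and $y_h$.

**Definition 4 (Tiles and blocks).** A *tile of level $i$* is the set of points with prescribed digits $x_1,\dots,x_i$ and $y_i,\dots,y_h$. A *block of level $i$* consists of the $b^2$ tiles of that level that share $x_1,\dots,x_{i-1}$ and $y_{i+1},\dots,y_h$. We view a block as a matrix with row index $y_i$ and column index $x_i$.

Every tile is a rectangle. The tiles of one level partition the grid and form $b^{h-1}$ blocks. For example, when $b=10$ and $h=2$, the following conditions describe tiles of levels 1 and 2:

```
WHERE X BETWEEN 30 AND 39 AND Y = 57
WHERE X = 34 AND Y BETWEEN 50 AND 59
```

Although the levels overlap, their counts can be prescribed independently once all line sums agree. The case $T=1$ below is a known description of $(0,h,2)$-nets; see Bilyk and Feldheim [6, Th. 10].

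**Theorem 2.** Assign to every block a nonnegative integer matrix with all line sums equal to $T$. Then some database of $Tb^h$ points has exactly the assigned count in every tile.

*Proof:* By Kőnig's theorem, it suffices to treat $T=1$ and take the union of $T$ databases. Each block then carries a permutation from rows to columns.

Define a map $\pi_i$ on words of $h$ digits as follows. The digits other than the $i$-th name a block of level $i$, and $\pi_i$ applies that block's permutation to the $i$-th digit. Each $\pi_i$ is a bijection. For every word $(y_1,\dots,y_h)$, set
$$(x_1,\dots,x_h)=\pi_h\circ\dots\circ\pi_1(y_1,\dots,y_h),$$
and include the point $(x,y)$.

Just before $\pi_i$ is applied, the word is $(x_1,\dots,x_{i-1},y_i,\dots,y_h)$. It takes every possible value exactly once. Hence each row of each block of level $i$ receives exactly one point, and $\pi_i$ puts that point in the prescribed column. □

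### 3.3 The lower bound

**Theorem 3.** For every $\eta\in(0,1)$ there is a constant $C$ with the following property. Let $d\ge2$ and $\omega\ge1$ be integers, and let $0<\varepsilon\le\omega/C$. Then there is a set $Q$ of at most $\omega C^{\lceil\omega/\lfloor d/2\rfloor\rceil}$ queries on $d$ attributes such that $MCS(G)=\omega$ and
$$\operatorname{err}(Q)\ge(1-\eta)\frac{2\omega}\varepsilon.$$

*Proof:* Put $\gamma=\eta/20$. Let $a\ge\gamma^{-2}$ be a sufficiently large integer depending only on $\gamma$. Set
$$b=a+\lceil4\gamma a\rceil,\qquad C=b^2,\qquad\lambda=2\omega/\varepsilon,\qquad\mu=\gamma\lambda.$$
Then $b\le(1+5\gamma)a$. Also $\lambda\ge2C\ge2/\gamma^2$, so $\mu\ge2/\gamma$.

*Step 1: the queries.* Let $h=\lceil\omega/\lfloor d/2\rfloor\rceil$. Put a copy of the grid of Sec. 3.2 on each of $\lfloor d/2\rfloor$ disjoint pairs of attributes. These copies have at least $\omega$ levels in total. Select $\omega$ of them.

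In every block of a selected level, make a query of each tile whose row and column indices are both less than $a$. The query places no condition on the other attributes. The number of queries is
$$m=\omega a^2b^{h-1}\le\omega C^h.$$
A record lies in at most one query per selected level, and the all-zero record lies in one at every selected level. Thus $MCS(G)=\omega$.

*Step 2: a large set of changes.* For a real matrix $\Delta$, write $\Delta=\Delta^+-\Delta^-$, where $\Delta^+$ and $\Delta^-$ are its entrywise positive and negative parts. Let $S_0$ be the compact set of real $a\times a$ matrices for which all line sums of $\Delta^+$ and $\Delta^-$ lie in
$$\big[(1-\gamma)a\mu/2,\ (1+\gamma)a\mu/2\big].$$

Draw the entries of $\Delta$ independently from the Laplace distribution of magnitude $\mu$. Each of the $4a$ line sums has mean $a\mu/2$. By Markov's inequality for the fourth central moment, it leaves the interval with probability $O(\gamma^{-4}a^{-2})$, uniformly in $\mu$. We choose $a$ so large that $\Pr[\Delta\in S_0]\ge1/2$.

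On $S_0$, the absolute values of the entries sum to at least $(1-\gamma)a^2\mu$. The Laplace density there is therefore at most $(2\mu e^{1-\gamma})^{-a^2}$, and so $\operatorname{vol}(S_0)\ge\frac12(2\mu e^{1-\gamma})^{a^2}$.

Let $S\subset\mathbb R^m$ be the product of one copy of $S_0$ for each block of a selected level. Since $2^{-1/a^2}\ge e^{-\gamma}$,
$$v=\operatorname{vol}(S)^{1/m}\ge2e\mu\,e^{-2\gamma}.\tag{3}$$

*Step 3: these changes are reachable.* Let $T=\lfloor(1+2\gamma)a\mu/2\rfloor$, and note that $T\ge a\mu/2$. Let $\Delta$ be an integer vector within $L_\infty$ distance 1 of $S$. Let $P$ be the restriction of $\Delta^+$ or $\Delta^-$ to one block.

Changing each entry by at most 1 changes a line sum by at most $a\le\gamma a\mu/2$. The line sums of $P$ are therefore integers between $(1-2\gamma)a\mu/2$ and $T$. Call the amount by which a line sum falls short of $T$ its *deficit*. The row deficits and the column deficits have the same total $\Phi$, and
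$$\Phi\le2\gamma a^2\mu\le4\gamma aT\le(b-a)T.$$

Write $\Phi=\Phi_1+\dots+\Phi_{b-a}$ with integers $0\le\Phi_j\le T$. Any nonnegative integer row and column totals with equal sums are realized by a nonnegative integer matrix, by greedy filling. We can therefore form a $b\times b$ matrix
$$\begin{pmatrix}P&P_1\\P_2&\operatorname{diag}(T-\Phi_j)\end{pmatrix}$$
as follows. The row sums of $P_1$ are the row deficits of $P$, and its column sums are the $\Phi_j$. The column sums of $P_2$ are the column deficits of $P$, and its row sums are the $\Phi_j$. All line sums of the full matrix equal $T$.

Complete every block of $\Delta^+$ in this way, and assign $T$ times the identity to the blocks of unselected levels. Th. 2 gives a list of $Tb^h$ points for each attribute pair. Concatenate the $j$-th points of these lists into one record, setting any unused attribute to zero. This yields a database $D^+$ with $Q(D^+)=\Delta^+$. Construct $D^-$ from $\Delta^-$ in the same way.

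Thus $\Delta$ is $k$-reachable with $k=Tb^h$, and
$$\frac{\varepsilon k}m\le(1+2\gamma)\,\frac ba\cdot\frac\mu\lambda\le\gamma e^{7\gamma}.\tag{4}$$

*Step 4: applying Th. 1.* Take $r=e^{-12\gamma}\lambda-1$, so that $r\ge(1-13\gamma)\lambda>0$. By Eq. 3,
$$\frac v{2e(r+1)}\ge z:=\gamma e^{10\gamma}.$$
Since $z\le2\gamma$, we have $\ln(1+z)\ge ze^{-z}\ge\gamma e^{8\gamma}$. By Eq. 4, the bound of Th. 1 is at most
$$\exp\big(-m\gamma(e^{8\gamma}-e^{7\gamma})\big)\le e^{-\gamma^2m}\le\gamma,$$
where the last step uses $m\ge a^2\ge\gamma^{-4}$. Every mechanism therefore has worst-case error at least $(1-\gamma)r\ge(1-14\gamma)\lambda\ge(1-\eta)\lambda$. □

The record with all digits 0 and the record with all digits 1 lie in disjoint sets of $\omega$ queries. On this query set, the clique bound, the union bound of [1] and the exact sensitivity therefore all equal $2\omega$.

The assumption that $\omega/\varepsilon$ is large is necessary. The geometric mechanism [7] has error $1/\sinh(1/\lambda)$, which is below $\lambda$ by a constant factor when $\lambda$ is bounded.

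### 3.4 Unbounded differential privacy

**Corollary 1.** If $\varepsilon\le\omega/(2C)$, every unbounded ε-DP mechanism has worst-case error at least $(1-\eta)\omega/\varepsilon$ on the query set of Th. 3.

*Proof:* A replacement is a deletion followed by an insertion, so the mechanism is $2\varepsilon$-DP in the sense of Def. 1. The query set does not depend on ε. Apply Th. 3 with $2\varepsilon$. □

This matches the noise magnitude $\omega/\varepsilon$ obtained from [1, Th. 11].

## 4 Lower Bounds for Larger Cliques

For fixed $d$, Th. 3 needs exponentially many queries in $\omega$. To obtain larger cliques from fewer queries, we use many box shapes of equal volume. We hide one random sign per query in the density of the records. This density is a Riesz product, a device from the small ball literature (see Sec. 6).

**Theorem 4.** For every $d\ge2$ there is an integer $b\ge2$ with the following property. Let $J\ge2^{18}$ and $1\le s\le J^{d-2}$ be integers, and let $\varepsilon\le1$. Then there is a set $Q$ of $sJb^{(d-1)J}$ queries on $d$ attributes such that $MCS(G)=sJ$ and
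$$\operatorname{err}(Q)\ge2^{-15}J\sqrt s/\varepsilon.$$

*Proof:* Put $n=(d-1)J$. A *shape* is a vector $\rho$ of $d$ nonnegative integers with sum $n$. For each value $\rho_1\in\{1,\dots,J\}$, choose $s$ shapes with that first entry. This is possible because $\rho_2,\dots,\rho_{d-1}$ may be chosen freely in $\{1,\dots,J\}$.

For each chosen shape, partition $[0,1)^d$ into half-open boxes with side lengths $b^{-\rho_1},\dots,b^{-\rho_d}$. Let $Q$ consist of all these boxes. Then $m=|Q|=sJb^n$ and $MCS(G)=sJ$.

*Step 1: a random database.* Set
$$\beta=s^{-1/2},\qquad\nu=\frac m{1024\,\varepsilon},\qquad\kappa=\nu b^{-n}=\frac{sJ}{1024\,\varepsilon}.$$
Note that $\kappa\beta^2\ge256$. Draw independent uniform signs $\alpha_q$ for $q\in Q$. Then draw a Poisson point process on $[0,1)^d$ with the nonnegative intensity
$$x\mapsto\nu\prod_{q\ni x}(1+\beta\alpha_q).$$
Its expected size, averaged over the signs, is $\nu$.

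Given the signs, the count $X_q$ in $q$ is Poisson with mean $\kappa(1+\beta\alpha_q)W_q$. Here $W_q$ is the average over $x\in q$ of $\prod_{q'\ni x,\,q'\ne q}(1+\beta\alpha_{q'})$. It has mean 1 and is independent of $\alpha_q$.

*Step 2: the other signs average out.* Let $x,x'$ be independent uniform points of $q$, and let $K$ be the number of other queries containing both. Independence of the signs gives
$$\operatorname{Var}W_q=\mathbb E\big[(1+\beta^2)^K-1\big].$$

Let $q$ have shape $\rho$. Suppose that the $i$-th coordinates of $x$ and $x'$ share exactly $\rho_i+t_i$ leading base-$b$ digits, and put $t=\sum_it_i$. The $t_i$ are independent with $\Pr[t_i=j]\le b^{-j}$. Hence $\Pr[t=j]\le(j+1)^{d-1}b^{-j}$.

Each shape $\rho'\ne\rho$ contributes at most one query to $K$. It contributes only if the numbers $\rho_i+t_i-\rho_i'$, whose sum is $t$, are all nonnegative. Thus $K=0$ when $t=0$, and always $K\le(t+1)^{d-1}$. Moreover $\rho'_1$ has at most $t+1$ possible values, so $K\le s(t+1)$.

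Since $(1+\beta^2)^K-1\le\beta^2Ke^{\beta^2K}$, we obtain
$$\operatorname{Var}W_q\le\beta^2\sum_{j\ge1}(j+1)^{2d-2}e^{j+1}b^{-j}\le\frac{\beta^2}{512}$$
once $b$ is large enough in terms of $d$. Consequently,
$$\mathbb E(X_q-\kappa-\kappa\beta\alpha_q)^2=\kappa+\kappa^2(1+\beta^2)\operatorname{Var}W_q\le\frac{\kappa^2\beta^2}{128}.\tag{5}$$

*Step 3: accurate answers reveal the signs.* Let $N_0=\lfloor m/(16\varepsilon)\rfloor\ge32\nu$. Let $D_0$ consist of $N_0$ copies of a dummy record outside $[0,1)^d$. If the Poisson sample has at most $N_0$ points, pad it with dummies to a database $D$ of size $N_0$. Otherwise set $D=D_0$.

Suppose that an ε-DP mechanism $\mathcal A$ has worst-case error at most $\kappa\beta/32$. Guess $\alpha_q$ by the sign of $\mathcal A(D)_q-\kappa$. The guess is correct unless one of the following occurs:

- The sample has more than $N_0$ points. By Markov's inequality, this has probability at most $1/32$.
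- $|X_q-\kappa-\kappa\beta\alpha_q|\ge\kappa\beta/2$. By Eq. 5, this has probability at most $1/32$.
- The error of $\mathcal A$ on $q$ is at least $\kappa\beta/2$. Averaged over $q$, this has probability at most $1/16$.

The expected number of wrong guesses is at most $m/8$. With probability at least $1/2$, at most $m/4$ guesses are wrong.

If we run $\mathcal A$ on $D_0$ instead, the guesses are independent of the signs. By Hoeffding's inequality, at most $m/4$ of them are wrong with probability at most $e^{-m/8}$. Apply group privacy conditionally on the signs and on $D$. This gives
$$1/2\le e^{\varepsilon N_0-m/8}\le e^{-m/16},$$
which is false because $m\ge16$. Hence $\operatorname{err}(Q)\ge\kappa\beta/32=2^{-15}J\sqrt s/\varepsilon$. □

## 5 Improving on the Clique Bound

Let $|Q|\le m$. On each attribute, the query endpoints divide the line into at most $u=4m+1$ points and open intervals. We may therefore regard the records as cells of the grid $\{1,\dots,u\}^d$, and the queries as boxes of this grid. Put $N=u^d$.

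**Definition 5 (Decomposition).** A *$(U,V)$-decomposition* of $Q$ is a family of nonempty sets of cells, called *pieces*, together with a partition of each query into pieces. No cell may lie in more than $U$ pieces, and the average number of pieces per query is at most $V$. Repeated pieces are counted with multiplicity.

The queries themselves form an $(\omega,1)$-decomposition when $MCS(G)\le\omega$.

### 5.1 Answering queries through a decomposition

Alg. 1 adds Gaussian noise to the piece counts, together with a very sparse perturbation of the histogram. The idea of obtaining pure DP from a sparse input perturbation and a one-sided curvature bound is due to Zou [8]. We prove the variant that we need.

**Algorithm 1** Answering $Q$ from a $(U,V)$-decomposition

1. Let $x$ be the histogram of $D$, and let $A$ be the piece-by-cell incidence matrix.
2. Set $\theta=N^{-2}$, $\tau=8\ln N/\varepsilon$ and $\sigma^2=2\tau U/\varepsilon$.
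3. For each cell $c$, independently draw an integer $H_c$ with $\Pr[H_c=j]\propto\theta^{|j|}$.
4. Draw a standard Gaussian vector $Y$ and compute $Ax+\tau AH+\sigma Y$.
5. Answer each query by summing the entries of its pieces.

**Theorem 5.** Alg. 1 is ε-DP and has error $O(\sqrt{UV\ln N}/\varepsilon)$, with an absolute constant.

*Proof:* The noise in step 4 has the smooth positive density
$$f(z)\propto\sum_{w\in\mathbb Z^N}\theta^{\|w\|_1}\exp\Big(-\frac{\|z-\tau Aw\|_2^2}{2\sigma^2}\Big).$$
Let $a$ be a column of $A$ or its negative, so that $\|a\|_2^2\le U$. Shifting one coordinate of $w$ shows that $f(z+\tau a)\le f(z)/\theta$.

The function $\ln f(z)+\|z\|_2^2/(2\sigma^2)$ is convex, because it is the logarithm of a sum of exponentials of affine functions. Hence
$$\varphi(t)=\ln f(z+ta)+t^2\|a\|_2^2/(2\sigma^2)$$
is convex, and
$$\varphi'(0)\le\frac{\varphi(\tau)-\varphi(0)}\tau\le\frac{\ln(1/\theta)}\tau+\frac{\tau U}{2\sigma^2}=\frac\varepsilon2.$$
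Thus the derivative of $\ln f$ along $a$ is at most $\varepsilon/2$ everywhere. Replacing a record shifts $Ax$ by a difference of two columns, which changes the log-density by at most ε. This proves privacy.

A query $q$ with $V_q$ pieces has error $\tau\sum_{c\in q}H_c$ plus an independent centered Gaussian of variance $V_q\sigma^2$. Each $H_c$ has mean zero and variance $2\theta/(1-\theta)^2\le8\theta$. The mean squared error, averaged over the queries, is therefore at most
$$V\sigma^2+8\tau^2/N=O(UV\ln N/\varepsilon^2).$$
The Cauchy–Schwarz inequality completes the proof. □

### 5.2 Decomposing queries with small cliques

The standard dyadic decomposition loses a factor $\log u$ per attribute in both $U$ and $V$. A bound on the clique number removes this dependence from $V$.

**Theorem 6.** Fix $d\ge1$. Consider a family of boxes in $\{1,\dots,u\}^d$, with repetitions allowed, such that no cell lies in more than $\omega$ boxes. Put $\ell=\ln(2\omega)$. The family has a decomposition with
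$$U=O\big(\ell\,(\ell+\ln u)^{d-1}\big),\qquad V=O(\ell^d).$$

*Proof:* Let $d=1$, and suppose that there are $n$ intervals. Their boundaries cut the line into at most $2n+1$ runs of cells, which we call atoms. Each atom lies in at most $\omega$ intervals, so an interval contains at most $3\omega$ atoms on average.

Take as pieces the aligned dyadic runs of at most $2^{\lceil\log_2\omega\rceil}$ atoms. A cell lies in $O(\ell)$ pieces. An interval of $j$ atoms splits into at most $j/\omega+2\lceil\log_2\omega\rceil$ pieces, which is $O(\ell)$ on average.

Now let $d\ge2$. Build a $2\omega$-ary tree of intervals over the first attribute, with $O(1+(\ln u)/\ell)$ levels. Assign each box to the deepest node whose interval contains its first side.

Fix a node. The first side of every box assigned to it contains one of at most $2\omega$ marked values. These are the last values of the children, or the single value if the node is a leaf. Project these boxes onto the other $d-1$ attributes. No cell then lies in more than $2\omega^2$ projections. Decompose the projections by induction, noting that $\ln(4\omega^2)=2\ell$.

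For each resulting piece $P$, consider the boxes whose projections use $P$. These projections all contain $P$, so no value lies in more than $\omega$ of the corresponding first sides. Decompose these sides by the case $d=1$, discarding unused pieces. For each remaining interval $I$, take $I\times P$ as a piece.

Every box is now partitioned, and the last step multiplies the total number of uses of pieces by $O(\ell)$. The pieces of a node lie within its interval, so a cell meets pieces of only one node per level. Thus
$$V_d=O(\ell)\,V_{d-1},\qquad U_d=O\Big(1+\frac{\ln u}\ell\Big)\cdot O(\ell)\cdot U_{d-1},$$
which proves the theorem. □

### 5.3 Combining the bounds

**Theorem 7.** Let $m\ge2$, $\omega\ge1$ and $\varepsilon\le1$, and put $L=\ln m$ and $\ell=\ln(2\omega)$. For every $d\ge2$ there are constants $c_d,C_d>0$, depending only on $d$, such that
$$c_d\min\{\omega,\sqrt{\omega L},L^{d/2}\}\le\varepsilon E_d(\omega,m)\le C_d\min\{\omega,\sqrt{\omega L},L^{d/2}\ell^{(d+1)/2}\}.$$
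For one attribute, $E_1(\omega,m)=O(\ell^{3/2}/\varepsilon)$ independently of $m$.

*Proof:* For the upper bounds we may assume $\omega\le m$, so that $\ell=O(L)$. The first term is the bound of [1]. The second is Th. 5 applied to the $(\omega,1)$-decomposition. The third is Th. 5 applied to the decomposition of Th. 6, for which $UV\ln N=O(\ell^{d+1}L^d)$.

For $d=1$, add independent Laplace noise of magnitude $2U/\varepsilon$ to the piece counts of Th. 6 and sum. The error is $O(U\sqrt V/\varepsilon)=O(\ell^{3/2}/\varepsilon)$.

For the lower bound, take $b$ from Th. 4 and set
$$J=\min\Big\{\omega,\Big\lfloor\frac L{(d-1)\ln(2b)}\Big\rfloor\Big\}.$$
Suppose first that $J\ge2^{18}$, and let $s=\min\{\lfloor\omega/J\rfloor,J^{d-2}\}$. The query set of Th. 4 has clique number at most $\omega$, and it has at most $(2b)^{(d-1)J}\le m$ queries. If $J=\omega$, then $J\sqrt s=\omega$. Otherwise $J=\Theta(L)$ and $J\sqrt s=\Theta(\min\{\sqrt{\omega L},L^{d/2}\})$.

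If $J<2^{18}$, the minimum in the lower bound is $O_d(1)$, and a single query suffices. Take two databases of $k=\lceil1/\varepsilon\rceil$ records with answers $0$ and $k$. By group privacy, their expected errors sum to at least $e^{-\varepsilon k}k\ge e^{-2}/\varepsilon$. □

In particular, Th. 3 cannot be extended to one attribute.

**Corollary 2.** Consider a sequence of parameters with $d\ge2$, $\varepsilon\le1$, $m\ge\omega^2$ and $\omega\to\infty$. Then
$$\frac{E_d(\omega,m)}{2\omega/\varepsilon}\to\begin{cases}1&\text{if }\omega/(d\ln m)\to0,\\0&\text{if }\omega/(d\ln m)\to\infty.\end{cases}$$

*Proof:* The ratio is always at most 1. In the first case, $\lceil\omega/\lfloor d/2\rfloor\rceil\le3\omega/d+1=o(\ln m)$. For each fixed $\eta$, Th. 3 eventually applies and uses at most $m^{1/2+o(1)}\le m$ queries. In the second case, Th. 5 gives error $O(\sqrt{\omega d\ln m}/\varepsilon)$ with an absolute constant. □

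### 5.4 Limitations

The lower bounds concern the hardest query sets, pure DP and databases of unrestricted size. A particular query set may admit much smaller error. The constant $C$ in Th. 3 is large, so the theorem is asymptotic and does not address workloads of the size tested in [1].

Two questions remain open here. First, we prove the sharp constant for absolute error only, and we do not determine it for squared error. Second, when $\omega$ exceeds $L^{d-1}$, the two sides of Th. 7 can differ by a factor of order $\ell^{(d+1)/2}$.

## 6 Related Work

**Sensitivity and overlap.** Xiao and Tao [3] prove that computing sensitivity is NP-hard and give an upper bound. Inan et al. [1] introduce the clique bounds studied here. Smith et al. [9] use query graphs to study parallel composition. These works calibrate noise or privacy loss from overlap, whereas we bound the error of all mechanisms.

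**Optimal noise.** Exact optimality results are known for a single count [7], a single real-valued query [10], and identity queries with additive noise under a Lipschitz form of privacy [11]. Hardt and Talwar [5] introduce volume and packing lower bounds. For $k$ random queries on a universe of size $N$, their bound per query has order $\varepsilon^{-1}\min\{k,\sqrt{k\log(N/k)}\}$, and De [12] establishes it for integral databases. The first two regimes of Th. 7 have the same form, with the clique number in the role of $k$. Step 3 of Th. 4 is a packing argument of this kind. To our knowledge, no earlier result shows that noise calibrated to the clique number is optimal for planar rectangles.

**Private range counting.** Dyadic decompositions are standard in private counting [13], [14]. Th. 6 combines them with the interval trees of computational geometry. Discrepancy gives polylogarithmic lower bounds for the family of all boxes [15], [16]. Harrison and Leeman [17] obtain tight bounds for prefix sums, including mean squared error $\Theta(\log^3n)$ for $n$ prefixes and fixed ε. These query families have cliques of polynomial size, and the bounds do not give the dependence on $\omega$.

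**Nets and small ball inequalities.** Bilyk and Feldheim [6] connect planar nets to Talagrand's small ball inequality, and they describe Temlyakov's proof of that inequality by Riesz products. Th. 2 follows from their description of nets and Kőnig's theorem. Our additions are the completion of typical Laplace vectors to such count matrices and the resulting sharp privacy bound. The exponent $d/2$ in Th. 7 is that of the probabilistic small ball inequality of Bilyk, Neumayer and Ullrich [18]; see also Wengiel [19]. The case $s=J^{d-2}$ of Th. 4 can be viewed as a privacy counterpart of that inequality, although our proof does not use it.

## 7 Conclusion

For large $\omega/\varepsilon$, no mechanism improves the guarantee $2\omega/\varepsilon$ of [1] by a fixed percentage on all query sets with clique number $\omega$, even with two attributes. A general improvement must use further information about the queries, and their number is such information. Once $\omega$ is much larger than $d\log m$, every query set admits error $o(\omega/\varepsilon)$. For fixed $d\ge2$ and $\varepsilon\le1$, Th. 7 determines the worst-case error up to a constant factor when $\omega\le(\ln m)^{d-1}$, and up to a polylogarithm of $\omega$ beyond that range.
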